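# HOW HIGH A BARRIER CAN AN AUXILIARY PATH CROSS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The path auxiliary sampler chains many informed single-site moves and tests only the completed path, which lets it jump over isolated high-energy states. We ask whether it can also cross a free-energy barrier: a set of probability $e^{-B}$ separating two modes of a distribution on $n$ bits with bounded flip ratios. With a locally balanced weight function it cannot, and the cost is $\Omega(e^B)$ at every path length. For general weight functions the optimal exponent is of order $B^2/n$. On every target of bounded degree, all bounded weights and all path length priors cost at least $\exp(\Omega(B^2/n))$. On a family of Ising models of degree 7, a rounded version of $\sqrt t$ attains this order. Hence $\sqrt{n\log n}$ is the order of the highest barrier that can be crossed in polynomial time at bounded degree. Barriers of linear height can be crossed at degree $O(\log n)$, and not at degree $o(\log n)$.

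## 1 INTRODUCTION

Discrete energy-based models are often multimodal. Every sequence of single-site changes between two modes may pass through a set of very small probability. Any Markov chain Monte Carlo (MCMC) method that changes one site per iteration then mixes slowly. This includes the informed proposals of Zanella (2020) and their gradient approximation (Grathwohl et al., 2021).

Sun et al. (2022a) introduced the path auxiliary sampler (PAS) to leave such local neighborhoods. PAS takes $L$ informed steps and applies one Metropolis-Hastings (MH) test. Since the intermediate states are never tested, the usual bottleneck argument does not apply. The authors show that PAS jumps over the high-energy states of a parity model. They also recommend locally balanced weight functions such as $g(t)=\sqrt t$, based on an optimality theorem for paths of bounded length.

This leaves a basic question. Can a long path, driven by a suitable weight function, carry the chain between modes that single steps cannot connect? We measure cost by the number of flips per relaxation time. For a barrier of height $B$ and bounded flip ratios, we prove the following.

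- Balanced paths of any length, and arbitrary paths of bounded length, cost $\Omega(e^B)$ (Theorem 1).
- At bounded degree, all bounded weight functions cost $\exp(\Omega(B^2/n))$ at all lengths (Theorem 2).
- The exponent $B^2/n$ is attained, by a fixed weight function arbitrarily close to $\sqrt t$ (Theorem 3).
- At logarithmic degree, the same function crosses a barrier of height $\Omega(n)$ at polynomial cost (Theorem 4).

Thus local balance can lose a superpolynomial factor once paths are long, and we determine the largest reduction of a barrier that giving it up can achieve.

## 2 BACKGROUND

**Energy Based Model:** Let $\pi(x)\propto e^{-f(x)}$ on $\mathcal X=\{-1,1\}^n$. Write $x^i$ for $x$ with site $i$ flipped, and $t_i(x)=\pi(x^i)/\pi(x)$. Let $N[i]$ consist of $i$ and its neighbors in the conditional independence graph. Then $t_i$ depends only on $x_{N[i]}$.

**Informed Proposal:** A weight function $g$ gives weights $q_i(x)=g(t_i(x))$ and the kernel
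$$Q(x,x^i)=q_i(x)/Z(x),\qquad Z(x)=\textstyle\sum_i q_i(x).$$
The function $g$ is *locally balanced* if $g(t)=tg(1/t)$. Sun et al. (2022a) call a positive $g$ *ideal* if it is nondecreasing, $g(1)=1$, and $g(t)g(1/t)t\le1$ for $t\le1$.

**Path Auxiliary Sampler:** For a path $\sigma=(\sigma_0,\dots,\sigma_L)$ with reversal $\bar\sigma$, put
$$F(\sigma)=\pi(\sigma_0)\prod_{l=1}^LQ(\sigma_{l-1},\sigma_l).$$
PAS draws $L\ge1$ from a prior $\alpha$, runs $Q$ for $L$ steps, and moves to $\sigma_L$ with probability $\min\{1,F(\bar\sigma)/F(\sigma)\}$. Its kernel $P$ is $\pi$-reversible.

**Cost:** Let $\mathcal E_P(h)=\frac12\sum_{x,y}\pi(x)P(x,y)(h(x)-h(y))^2$. We define
$$\mathrm{Gap}(P)=\inf_h\frac{\mathcal E_P(h)}{\mathrm{Var}_\pi(h)},\qquad \mathrm{Cost}(P)=\frac{\mathbb E_\alpha[L]}{\mathrm{Gap}(P)}.$$

## 3 AUXILIARY PATHS ACROSS A BARRIER

In the parity model the obstacle is one flip with a large energy change. Here every flip changes the energy by a bounded amount, and the obstacle is built up over many flips. We first show when paths cannot help, then bound what they can achieve, and finally attain the bound.

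**Definition 1.** *Let $d\ge1$ and $K\ge2$. The pair $(\pi,q)$ is $(d,K)$-local if the conditional independence graph has maximum degree at most $d$, each $q_i$ depends only on $x_{N[i]}$, and $t_i(x),q_i(x)\in[1/K,K]$ for all $i$ and $x$.*

When the ratios $t_i$ are bounded, this covers every fixed ideal function. It also covers nonmonotone weights, and weights that depend on the site, on $n$ or on the target.

**Definition 2.** *For $A\subset\mathcal X$, let $\partial A$ be the set of states outside $A$ that are one flip from $A$. The target has a barrier of height $B$ if some $A$ satisfies $\frac14\le\pi(A)\le\frac34$ and $\pi(\partial A)\le e^{-B}$.*

### 3.1 BALANCED PATHS AND SHORT PATHS

**Theorem 1.** *Let $(\pi,q)$ be $(d,K)$-local with a barrier of height $B$. If the weights come from a locally balanced function, then for every prior*
$$\mathrm{Cost}(P)\ge e^B/(6K^2).$$
*For arbitrary weights and a prior bounded by $U$, we have $\mathrm{Cost}(P)\ge e^B/(6K^{3U+2})$.*

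The proof is in Sec A.1. A path that crosses efficiently must therefore be both long and unbalanced.

### 3.2 A LIMIT FOR EVERY WEIGHT FUNCTION

**Theorem 2.** *There is an absolute constant $c$ with the following property. If $(\pi,q)$ is $(d,K)$-local with a barrier of height $B$, then for every prior*
$$\mathrm{Cost}(P)\ \ge\ \frac1{12K^2}\exp\Big(\frac{B^2}{K^{cd}\,n}\Big).\tag{1}$$

The kernel $Q$ need not be reversible, and its stationary law is in general unknown. It may cross the barrier freely, as it does for $g\equiv1$. The theorem limits how often such crossings survive the MH test.

The proof studies the *imbalance*
$$b_i(x)=\log\frac{\pi(x)q_i(x)}{\pi(x^i)q_i(x^i)}.\tag{2}$$
Outside an event of small probability, a crossing path accumulates imbalance at least $B/2$. We split $b$ into a gradient and a remainder controlled by circulations around squares of the hypercube. Accumulating $B/4$ from the remainder costs $e^{\Omega(B)}$ in rejections. A gradient of size $\epsilon$ per site supplies at most $\epsilon n$ and costs $e^{\Omega(\epsilon^2n)}$. Taking $\epsilon n\asymp B$ gives the exponent $B^2/n$. The proof is in Secs A.2 to A.5.

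### 3.3 ROUNDED WEIGHT FUNCTION

For $\eta>0$, round the log ratio to precision $\eta$ before taking the square root:
$$g_\eta(t)=\exp\Big(\frac\eta2\Big[\frac{\log t}{\eta}\Big]\Big).\tag{3}$$
Here $[\cdot]$ is the nearest integer, with ties rounded toward zero. This function is ideal, since $g_\eta(t)g_\eta(1/t)=1$. It is within a factor $e^{\eta/4}$ of $\sqrt t$ everywhere.

**Theorem 3.** *For every $\eta>0$ there are constants $K,C,c'>0$ such that the following holds for infinitely many $n$ and all $1\le B\le c'n$. There is a ferromagnetic Ising model with a barrier of height $B$ that is $(7,K)$-local under $g_\eta$, and PAS with $g_\eta$ and a uniform prior satisfies*
$$\mathrm{Cost}(P)\le n^C\exp(CB^2/n).$$

Take $B=\sqrt{n\log n}$. Then $g_\eta$ has polynomial cost, while every fixed balanced ideal function costs $\Omega(e^{\sqrt{n\log n}})$ under every prior. By Theorem 2, polynomial cost is impossible at bounded degree for any barrier of larger order.

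The construction uses the fact that rounding hides weak couplings from the path. We take a cold Ising model on a thin torus, which is ordered and yet mixes in polynomial time. We add couplings of strength about $B/n$ along an expander. They raise a barrier of height $B$, but the path does not see them. At its endpoints they cost only a factor $e^{O(B^2/n)}$. The proof is in Secs A.6 to A.8.

### 3.4 LOGARITHMIC DEGREE

For fixed $K$ and $d=o(\log n)$, Theorem 2 shows that a barrier of height $\Omega(n)$ costs at least $\exp(n^{1-o(1)})$. This condition on the degree is sharp.

**Theorem 4.** *For every $\eta>0$ there are constants $K,C,c'>0$ such that the following holds for infinitely many $n$. There is a target with a barrier of height $c'n$ that is $(7\log_2n,K)$-local under $g_\eta$, and PAS with $g_\eta$ and the uniform prior on $\{1,\dots,n^C\}$ satisfies*
$$P(x,y)\ge\pi(y)/(8K^2)\qquad\text{for all }x,y.$$
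*In particular, $\mathrm{Gap}(P)\ge1/(8K^2)$, and the chain mixes from any state in $O(1)$ iterations.*

The proof is in Sec A.9. The targets in Theorems 3 and 4 satisfy the degree and ratio conditions of the optimality theorem of Sun et al. (2022a), and $g_\eta$ belongs to its comparison class. Only the bound on the path length has been dropped.

## 4 RELATED WORKS

Zanella (2020) proved that locally balanced functions are asymptotically optimal for one step. Theorem 2 of Sun et al. (2022a), the closest result to ours, addresses bounded lengths. Sun et al. (2022b) derive an optimal length for balanced paths without replacement on product targets. Unbalanced weights have been used for large neighborhoods (Sun et al., 2023) and to control rejections in single steps (Zhou et al., 2022). Livingstone et al. (2025) compare spectral gaps among balanced jump processes, and Pozza & Zanella (2024) bound the gain from choosing among several proposals. To our knowledge, no earlier result bounds the spectral gap of PAS over both weight functions and arbitrary path lengths.

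When $Q$ is reversible, PAS is a surrogate transition method (Liu, 2001), and long paths make it an independence sampler. Our upper bounds use this known mechanism. What is new is that one fixed ideal function produces the surrogate, and that the resulting exponent is optimal even among nonreversible local kernels. Tempered transitions (Neal, 1996) and diffusion path proposals (Chen et al., 2026) change the kernel along the path, so Theorem 2 does not apply to them.

Several tools come from elsewhere. Lemma 2 is an exponential tilting argument in the manner of Combes & Thomas (1973). Lemma 3 is a quantitative form of the principle that a spin system without entropy production is reversible (Maes et al., 2002). Berger et al. (2005) showed that logarithmic cut-width allows long-range order together with polynomial mixing. Our treatment of atypical states in Sec A.8 follows the local stationarity idea of Liu et al. (2024).

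## 5 DISCUSSION AND CONCLUSION

Theorems 1 and 2 hold for every local target. Theorems 3 and 4 use constructed targets, and their polynomial factors are large, so they do not show that rounding helps in practice. Theorem 2 gives no information when $B=O(\sqrt n)$, which includes the square lattice Ising model. We also leave open unbounded weights and the linearized sampler PAFS, whose kernel depends on the start of the path.

In summary, at bounded degree an auxiliary path can reduce a barrier of height $B$ to order $B^2/n$ and no further. It can do so only by giving up local balance.

## A PROOFS

An *edge function* is a family $r=(r_i)_{i\le n}$ with $r_i(x^i)=-r_i(x)$. Examples are the imbalance $b$ and the gradient $\nabla_i\phi(x)=\phi(x^i)-\phi(x)$. Write $\|r\|^2=\sum_i\|r_i\|_\infty^2$. Let $r(\sigma)$ be the sum of $r$ along $\sigma$, and let $\sigma_{0:l}$ be the first $l$ steps of $\sigma$. Note that $b_i$ depends only on $x_{N[i]}$, that $|b_i|\le3\log K$, and that $n/K\le Z\le Kn$.

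### A.1 PROOF FOR THEOREM 1

Let $A$ be as in Definition 2. Let $\Phi_L$ be the sum of $\min\{F(\sigma),F(\bar\sigma)\}$ over paths of length $L$ from $A$ to its complement. Each such path has $\sigma_l\in\partial A$ for some $1\le l\le L$. The test function $1_A$ has variance at least $3/16$, so
$$\mathrm{Gap}(P)\le6\sum_L\alpha(L)\Phi_L.\tag{4}$$
Summing (2) along a path gives
$$F(\sigma)/F(\bar\sigma)=e^{b(\sigma)}Z(\sigma_L)/Z(\sigma_0).\tag{5}$$

**Lemma 1.** *The paths of length $L$ that satisfy $\sigma_l\in\partial A$ and $b(\sigma_{0:l})\le s$ for some $l\ge1$ have total $F$-mass at most $K^2Le^{s-B}$.*

*Proof.* Fix $l$ and sum out the later steps. By (5), $F(\sigma_{0:l})$ is at most $K^2e^s$ times the $F$-mass of the reversed segment. Reversed segments start in $\partial A$, so their total mass is at most $e^{-B}$. Now sum over $l$. □

Balanced weights have $b=0$, and we take $s=0$. If $L\le U$, we take $s=3U\log K$. In both cases Lemma 1 bounds $\Phi_L$, and (4) gives Theorem 1. □

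### A.2 PROOF FOR LEMMA 2

Define the symmetric matrix $S(x,y)=\sqrt{Q(x,y)Q(y,x)}$, whose entries are at most $K^2/n$. Put
$$H(\sigma)=\sqrt{F(\sigma)F(\bar\sigma)}=\sqrt{\pi(\sigma_0)\pi(\sigma_L)}\prod_{l=1}^LS(\sigma_{l-1},\sigma_l).$$
Then $\min\{F(\sigma),F(\bar\sigma)\}\le H(\sigma)$. For $u\in\mathbb R^{\mathcal X}$ and $v=u/\sqrt Z$,
$$\langle u,(I-S)u\rangle=\sum_{\{x,x^i\}}e_i(x)^2,\qquad e_i(x)=\sqrt{q_i(x^i)}\,v(x^i)-\sqrt{q_i(x)}\,v(x).\tag{6}$$
Since $S$ is nonnegative and symmetric, its operator norm $\|S\|$ is its largest eigenvalue. By (6), $\|S\|\le1$.

**Lemma 2.** *Let $r$ be an edge function with $\|r_i\|_\infty\le1$ for all $i$. For $l\le L$,*
$$\sum_{|\sigma|=L}H(\sigma)e^{r(\sigma_{0:l})}\le2\big(\|S\|+K^2\|r\|^2/n\big)^l.$$

*Proof.* The sum is $\langle\sqrt\pi,S_r^lS^{L-l}\sqrt\pi\rangle$, where $S_r(x,x^i)=S(x,x^i)e^{r_i(x)}$. We use the power inequality (Pearcy, 1966): a matrix $T$ with numerical radius $\omega=\max_{\|z\|_2=1}|z^*Tz|$ satisfies $\|T^l\|\le2\omega^l$.

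As $S_r$ is nonnegative, its numerical radius is the largest eigenvalue of its symmetric part, which has entries $S(x,x^i)\cosh r_i(x)$. This matrix exceeds $S$ by a nonnegative symmetric matrix with row sums at most $K^2\|r\|^2/n$, because $\cosh a-1\le a^2$ for $|a|\le1$. Hence $\omega\le\|S\|+K^2\|r\|^2/n$. □

### A.3 PROOF FOR LEMMA 3

Through Sec A.5, $M$ denotes a number in $[1,K^{cd}]$ that depends only on $d$ and $K$, with $c$ absolute. Its value may change between occurrences.

**Lemma 3.** *There is a decomposition $b=\nabla\phi+r$ with*
$$\|r_i\|_\infty\le12d\log K,\qquad\|r\|\le4d\|b\|,\qquad\|r\|^2\le Mn(1-\|S\|).$$

*Proof.* Let
$$\kappa_{ij}=\max_x|b_i(x)+b_j(x^i)-b_i(x^j)-b_j(x)|$$
be the largest circulation of $b$ around a square in directions $i,j$. It vanishes unless $ij$ is an edge of the conditional independence graph, and $\kappa_{ij}\le2\|b_i\|_\infty+2\|b_j\|_\infty$.

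Define $\phi(x)$ as the sum of $b$ along the path from $(1,\dots,1)$ to $x$ that flips sites in increasing order. The paths to $x$ and $x^i$ agree before site $i$ and run in parallel afterwards. With the edge $\{x,x^i\}$ they bound a ladder of squares, at most one for each pair $(i,j)$ with $j>i$. Thus $r=b-\nabla\phi$ satisfies $\|r_i\|_\infty\le\sum_{j\ne i}\kappa_{ij}$. This gives the first claim. By Cauchy-Schwarz,
$$\|r\|^2\le2d\sum_{\text{edges }ij}\kappa_{ij}^2\le16d^2\|b\|^2,\tag{7}$$
which gives the second.

For the third claim, fix an edge $ij$ and put $J=N[i]\cup N[j]$, so $|J|\le2d$. The circulation depends only on $x_J$. From any $x$, walk to a square of maximal circulation, go around it, and retrace the way back. This closed walk flips only sites of $J$ and has at most $s=4d+4$ steps. With the appropriate orientation, its $b$-sum is $\kappa_{ij}$.

Take $u,v,e$ as in (6). At a step from $y$ to $y^a$,
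$$v(y^a)=\sqrt{q_a(y)/q_a(y^a)}\;v(y)+e_a(y)/\sqrt{q_a(y^a)}.$$
Each multiplier of $v(y)$ is at most $K$. Their product around the walk is $e^{\kappa_{ij}/2}$, since the factors of $\pi$ in (2) cancel. Therefore
$$\tfrac12\kappa_{ij}|v(x)|\le(e^{\kappa_{ij}/2}-1)|v(x)|\le sK^s\max|e|,$$
where the maximum is over edges of the $J$-subcube containing $x$. Each subcube has at most $4^d$ states. Squaring and summing over $x$ gives
$$\kappa_{ij}^2\sum_xv(x)^2\le4^{d+1}s^2K^{2s}\sum_{a\in J}\sum_{\{y,y^a\}}e_a(y)^2.$$
A site $a$ belongs to $J$ for at most $d(d+1)$ edges $ij$. Also $\sum_xv(x)^2\ge\|u\|_2^2/(Kn)$. Summing over edges and using (6),
$$\|u\|_2^2\sum_{\text{edges }ij}\kappa_{ij}^2\le Mn\langle u,(I-S)u\rangle.$$
Take $u$ to be a top eigenvector of $S$ and apply the first inequality of (7). □

### A.4 PROOF FOR LEMMA 4

**Lemma 4.** *With $\ell=\min\{L,2n\}$,*
$$\sum_{|\sigma|=L}H(\sigma)\le2K^2L\exp\Big(-\frac{\ell\,\|b\|^2}{Mn}\Big).$$

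*Proof.* The sum is $\langle\sqrt\pi,S^L\sqrt\pi\rangle$. The spectrum of $S$ lies in $[-1,1]$, so for $L>2n$ the sum is at most its value at $2n$. We may thus consider paths of length $\ell$. Define
$$T=\sum_iT_i,\qquad T_i=q_i\,(1-e^{-b_i/2}).$$
Each $T_i$ depends only on $x_{N[i]}$, and $|T_i|\le K^3\|b_i\|_\infty$.

*Step 1: $T$ is rarely small.* Conditioning on all sites other than $i$,
$$\mathbb E_\pi[T_i\mid x_{-i}]=\frac{\big(\sqrt{\pi(x)q_i(x)}-\sqrt{\pi(x^i)q_i(x^i)}\big)^2}{\pi(x)+\pi(x^i)}\ge\frac{b_i(x)^2}{4K(1+K)}.$$
Given the sites outside $N[i]$, every configuration of $N[i]$ has probability at least $(1+K)^{-(d+1)}$. The corresponding conditional mean of $T_i$ is therefore at least $\|b_i\|_\infty^2/M_0$, where $M_0=4K(1+K)^{d+2}$. With $\lambda=1/(K^6M_0)$, Hoeffding's lemma gives
$$\mathbb E_\pi[e^{-\lambda T_i}\mid x_{N[i]^c}]\le\exp\big(-\lambda\|b_i\|_\infty^2/(2M_0)\big).$$
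Color the sites with $D=d^2+1$ colors so that the sets $N[i]$ are disjoint within each color. Within one color the last bound can be applied to one site at a time. Hölder's inequality over the colors then yields
$$\mathbb E_\pi e^{-\lambda T/D}\le\exp\big(-\lambda\|b\|^2/(2M_0D)\big).$$
With $\tau=\|b\|^2/(8M_0)$, Markov's inequality gives $\pi(T<2\tau)\le e^{-\|b\|^2/M}$.

*Step 2: three classes of paths.* Every path belongs to one of the following classes.

(i) $T(\sigma_0)<2\tau$. The $H$-mass of this class is
$$\langle1_{\{T<2\tau\}}\sqrt\pi,S^\ell\sqrt\pi\rangle\le\pi(T<2\tau)^{1/2}\le e^{-\|b\|^2/M}.$$

(ii) $T(\sigma_0)-T(\sigma_l)>\tau$ for some $1\le l\le\ell$. We have $\|\nabla_jT\|_\infty\le2K^3\sum_{i\in N[j]}\|b_i\|_\infty$. Hence $\|\nabla_jT\|_\infty\le M$ and $\|\nabla T\|\le M\|b\|$. Apply Lemma 2 to $-\theta\nabla T$ and use $l\le2n$. The $H$-mass is at most
$$2\ell\exp\big(-\theta\tau+2K^2\theta^2\|\nabla T\|^2\big)\le2\ell e^{-\|b\|^2/M},$$
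for a sufficiently small $\theta$ of the form $1/M$.

(iii) $T(\sigma_l)\ge\tau$ for all $l$. By (5), $H(\sigma)\le KF(\sigma)e^{-b(\sigma)/2}$. At each state $x$ on such a path,
$$\sum_iQ(x,x^i)e^{-b_i(x)/2}=1-T(x)/Z(x)\le e^{-\tau/(Kn)}.$$
Summing out the steps from last to first bounds the $H$-mass by $Ke^{-\ell\tau/(Kn)}$.

Add the three bounds, and use $\ell\le2n$ and $1+2\ell+K\le2K^2L$. □

### A.5 PROOF FOR THEOREM 2

By (4), it suffices to prove for each $L$ that
$$\Phi_L\le2K^2L\,e^{-B^2/(Mn)}.\tag{8}$$
Write $b=\nabla\phi+r$ as in Lemma 3, so that $\|\nabla\phi\|\le5d\|b\|$. Two states on a path of length $L$ differ in at most $\ell=\min\{L,2n\}$ sites. Flipping each of these sites once and applying Cauchy-Schwarz gives
$$|\phi(\sigma_l)-\phi(\sigma_0)|\le5d\sqrt\ell\,\|b\|.$$
If the right side exceeds $B/4$, then (8) follows from Lemma 4.

Otherwise, consider a crossing path and a time $l$ with $\sigma_l\in\partial A$. Either $b(\sigma_{0:l})\le B/2$ or $r(\sigma_{0:l})\ge B/4$. By Lemma 1, paths of the first kind contribute at most $K^2Le^{-B/2}$ to $\Phi_L$.

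For the second kind, Lemma 3 provides $\theta=1/M$ such that
$$\theta\|r_i\|_\infty\le1\ \text{ for all }i,\qquad\|S\|+K^2\theta^2\|r\|^2/n\le1.$$
Lemma 2 then gives $\sum_\sigma H(\sigma)e^{\theta r(\sigma_{0:l})}\le2$ for every $l$. These paths therefore contribute at most $2Le^{-\theta B/4}$.

Finally, every state has probability at least $(1+K)^{-n}$, so $B\le n\log(1+K)$. Thus $B\ge B^2/(Mn)$, and (8) follows. □

### A.6 THE CONSTRUCTION AND PROOFS FOR LEMMAS 5 AND 6

Fix $\eta$, and let $\beta$ be a sufficiently large integer multiple of $\eta$. Constants $C$ below depend only on $\eta$ and $\beta$. Let $k$ be a sufficiently large multiple of 16, and put $n=k2^k$. The sites form the torus $\mathbb Z_k\times\mathbb Z_{2^k}$, viewed as $2^k$ columns of height $k$. Define
$$\nu(x)\propto\exp\Big(\beta\sum_{\text{torus edges }ij}x_ix_j\Big).$$

Let $I_1$ and $I_2$ be the sites in the first and third quarters of the columns. Join them by a 3-regular bipartite multigraph with second eigenvalue at most $2\sqrt2$. Such a graph exists in every size (Marcus et al., 2018). Call its edge set $W$, so $|W|=3n/4$. By the eigenvalue bound, each bisection of $I_1\cup I_2$ cuts at least $(3-2\sqrt2)|W|/6\ge\delta|W|$ edges, where $\delta=1/40$.

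Set $A=\{x:\sum_{i\in I_1\cup I_2}x_i>0\}$. On $\partial A$ this sum is zero, so at least $\delta|W|$ edges of $W$ join unequal spins. Both of our targets have the form
$$\pi\propto\nu e^{-V},\qquad V(-x)=V(x),\qquad\|\nabla_iV\|_\infty<\eta/2.\tag{9}$$
By symmetry, $\pi(A)=(1-\pi(\partial A))/2$. The log ratios of $\nu$ are multiples of $\eta$, so (3) gives
$$q_i(x)=g_\eta(t_i(x))=\sqrt{\nu(x^i)/\nu(x)}.$$
We may take $K=e^{8\beta+\eta}$. Write $w=\pi/\nu$ and $\mathcal D_\rho(h)=\mathbb E_\rho\sum_i(\nabla_ih)^2$.

The next lemma is the cut-width argument of Berger et al. (2005), stated with external fields.

**Lemma 5.** *Let $\rho$ be an Ising model with arbitrary fields on $s$ ordered sites. Suppose the absolute couplings between each initial segment and its complement sum to at most $\Gamma$. Then $\mathrm{Var}_\rho(h)\le se^{4\Gamma}\mathcal D_\rho(h)$.*

*Proof.* For states $x,y$, let $z_i=(y_{<i},x_{\ge i})$ and $z_i'=(x_{<i},y_{\ge i})$. Then
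$$(h(x)-h(y))^2\le s\sum_i\nabla_ih(z_i)^2,\qquad\rho(x)\rho(y)\le e^{4\Gamma}\rho(z_i)\rho(z_i').$$
For each $i$, the map $(x,y)\mapsto(z_i,z_i')$ is a bijection. Sum over $x$ and $y$. □

**Lemma 6.** *Under (9), there is an integer $C$ such that PAS with the uniform prior on $\{1,\dots,U\}$, $U=n^C$, satisfies for all $x,y,h$*
$$\pi(x)P(x,y)\ge\frac{\pi(x)\pi(y)}{4K^2\max\{w(x),w(y)\}},\qquad\mathcal E_P(h)\ge\frac{\mathcal D_\pi(h)}{2K^3nU}.$$

*Proof.* The kernel $Q$ is reversible for $\mu=\nu Z/\mathbb E_\nu Z$, and $K^{-2}\le\mu/\nu\le K^2$. Ordering the torus by columns gives $\Gamma\le3k\beta=O(\log n)$ for $\nu$. Lemma 5 then shows that $1/\mathrm{Gap}(Q)$ is polynomial in $n$.

The hypercube is bipartite, so the spectrum of $Q$ is symmetric. When $L$ has the parity of the distance from $x$ to $y$, the spectral expansion gives
$$|Q^L(x,y)/\mu(y)-2|\le(1-\mathrm{Gap}(Q))^L/\min_z\mu(z).$$
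Since $\min\mu\ge e^{-O(n)}$, the right side is at most 1 for $L>U/2$ and large $C$. Hence $U^{-1}\sum_{L\le U}Q^L(x,y)\ge\mu(y)/4$.

By reversibility, every path from $x$ to $y$ has MH ratio $\pi(y)\mu(x)/(\pi(x)\mu(y))$. Thus
$$\pi(x)P(x,y)\ge\tfrac14\min\{\pi(x)\mu(y),\pi(y)\mu(x)\},$$
which gives the first bound. Paths of length one give $\pi(x)P(x,x^i)\ge\pi(x)/(K^3nU)$, and hence the second. □

### A.7 PROOF FOR LEMMA 7

We use the following standard facts (Friedli & Velenik, 2017; Griffiths et al., 1970; Grimmett, 2006).

- **Griffiths.** With nonnegative couplings and fields, the expectation of a product of spins is at least its value in any model whose couplings and fields are no larger in absolute value.
- **FKG.** With nonnegative couplings, increasing functions are nonnegatively correlated.
- **GHS.** With nonnegative couplings and fields, each $\mathrm{Cov}(x_i,x_j)$ is nonincreasing in every field.
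- **Low temperature.** For large $\beta$, the plus state on $\mathbb Z^2$ has $\chi=\sum_u\mathrm{Cov}(x_0,x_u)<\infty$. Its magnetization tends to 1 as $\beta\to\infty$.
- **Random clusters.** The law $\nu$ arises by giving independent uniform signs to the open clusters of a random-cluster measure $\mathbb P$. This measure dominates independent percolation in which edges are closed with probability $p=2e^{-2\beta}$. Given a contractible open circuit and the edges outside it, the inside has the wired law. Under that law, the probability that a site connects to the circuit equals its magnetization with plus boundary condition.

Let $R=k/8$, and let $\Lambda_i$ be the box of radius $2R$ around $i$. For $ij\in W$, the boxes $\Lambda_i$ and $\Lambda_j$ are disjoint and no torus edge joins them. Let $m$ be the $\nu$-mean of $x_i$ given plus spins outside $\Lambda_i$. It is at least the plus-state magnetization, so $m^2\ge1-\delta/2$ for large $\beta$.

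Let $G$ be the event that no self-avoiding dual path consists of $R/2$ closed edges. For large $\beta$,
$$\mathbb P(G^c)\le n(4p)^{R/2}\le n^{-2}.$$
On $G$, *at most one open cluster has diameter $R$ or more*. Indeed, the edges leaving a cluster are dual to an edge-disjoint union of closed cycles. Each cycle has length at most $R/2$, so it bounds a disc of diameter less than $R$. A path to a second cluster crosses one of these cycles an odd number of times. One of the two clusters then lies in that disc.

**Lemma 7.** *Let $Y=\sum_{ij\in W}x_ix_j$, and let $\pi\propto\nu e^{\epsilon Y}$ with $\epsilon\ge0$. For each $ij\in W$,*
$$\mathbb E_\nu[x_ix_j]\ge m^2-1/n,\qquad\mathbb E_\pi\big[x_ix_j\mid x_{(\Lambda_i\cup\Lambda_j)^c}\big]\le m^2+12\chi\epsilon.$$

*Proof.* On $G$, planar duality gives an open circuit around $i$ in the annulus with radii $R$ and $2R$, and likewise around $j$. Whenever such circuits exist, condition on the two outermost ones and on all edges outside them. The two interiors are independent and wired. By Griffiths' inequality, each center connects to its circuit with probability at least $m$. On $G$ the two circuits belong to one cluster. Therefore
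$$\mathbb E_\nu[x_ix_j]=\mathbb P(i\leftrightarrow j)\ge m^2\,\mathbb P(G)-\mathbb P(G^c)\ge m^2-1/n.$$

For the second bound, Griffiths' inequality lets us assume that all outside spins are plus. Call the resulting conditional law $\rho$. Let $\rho_s$ be the law on the two boxes with torus couplings only, plus boundary condition, and an additional uniform field $s$. The boxes are independent under $\rho_s$. Put $m(s)=\mathbb E_{\rho_s}x_i$, so $m(0)=m$. By GHS, the covariances under $\rho_s$ for $s\ge0$ are at most those of the plus state. Hence $m'(s)\le\chi$.

Each site meets at most three edges of $W$, so $\rho_{3\epsilon}/\rho$ is increasing. The function $x_ix_j+x_i+x_j$ is also increasing. FKG gives
$$\mathbb E_\rho[x_ix_j+x_i+x_j]\le m(3\epsilon)^2+2m(3\epsilon).$$
By Griffiths' inequality, $\mathbb E_\rho x_i$ and $\mathbb E_\rho x_j$ are at least $m$. Thus
$$\mathbb E_\rho[x_ix_j]\le m^2+4\big(m(3\epsilon)-m\big)\le m^2+12\chi\epsilon.\qquad\square$$

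### A.8 PROOF FOR THEOREM 3

Take $V=-\epsilon Y$ with $\epsilon=B/(\delta|W|)$. For small $c'$ we have $\epsilon\le1$ and $\|\nabla_iV\|_\infty\le6\epsilon<\eta/2$. So (9) holds, and $\pi$ is a ferromagnetic Ising model of degree at most 7. Use the prior of Lemma 6.

*The barrier.* Lemma 7 gives $\mathbb E_\nu Y\ge m^2|W|-1\ge(1-\delta)|W|$. By Jensen's inequality,
$$w=e^{\epsilon Y}/\mathbb E_\nu e^{\epsilon Y}\le e^{\epsilon(Y-\mathbb E_\nu Y)}.\tag{10}$$
On $\partial A$ we have $Y\le(1-2\delta)|W|$, so $w\le e^{-B}$. Hence $\pi(\partial A)\le e^{-B}$ and $\frac14\le\pi(A)\le\frac12$.

*States handled by long paths.* Put $y_*=(m^2+12\chi\epsilon)|W|$ and $\Omega=\{Y\le y_*+1\}$. By (10), on $\Omega$ we have
$$w\le w_*:=e^{12\chi\epsilon^2n+2}.$$
Also $\pi(\Omega)\ge1/(3n)$. This is clear if $y_*>n$. Otherwise Lemma 7 gives $1\le\mathbb E_\pi[y_*+1-Y]\le(2n+1)\pi(\Omega)$.

Given $h$, subtract a constant so that it has $\pi$-mean zero on $\Omega$. Write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$. Summing the first bound of Lemma 6 over pairs in $\Omega$ gives
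$$\|h1_\Omega\|_\pi^2\le12K^2n\,w_*\,\mathcal E_P(h).\tag{11}$$

*States handled by single flips.* Let $u=h1_{\Omega^c}$. For $ij\in W$, let $E_{ij}$ denote conditional expectation under $\pi$ given the spins outside $\Lambda_i\cup\Lambda_j$. Order the two boxes one after the other, each by columns. Lemma 5 then applies to the conditional law with $\Gamma\le\beta k+3\epsilon k^2$. Since $12\epsilon k^2\le\epsilon^2n+36k^4/n$, we obtain
$$\|u-E_{ij}u\|_\pi^2\le n^Ce^{\epsilon^2n}\mathcal D_\pi(u).\tag{12}$$

Put $\xi_{ij}=x_ix_j-E_{ij}[x_ix_j]$. Then $|\xi_{ij}|\le2$ and $E_{ij}\xi_{ij}=0$. By Lemma 7, $\sum_{ij\in W}\xi_{ij}\ge Y-y_*\ge1$ wherever $u\ne0$. Hence
$$\|u\|_\pi^2\le\sum_{ij\in W}\mathbb E_\pi\big[(u^2-(E_{ij}u)^2)\,\xi_{ij}\big]\le4\|u\|_\pi\sum_{ij\in W}\|u-E_{ij}u\|_\pi.$$
With (12), this gives
$$\|u\|_\pi^2\le n^Ce^{\epsilon^2n}\mathcal D_\pi(u).\tag{13}$$

For a hypercube edge from $x\in\Omega$ to $y\notin\Omega$, we have $(u(y)-u(x))^2\le2(h(y)-h(x))^2+2h(x)^2$. On every other edge, $u$ changes by no more than $h$. Therefore
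$$\mathcal D_\pi(u)\le2\mathcal D_\pi(h)+2(1+K)n\|h1_\Omega\|_\pi^2.\tag{14}$$

Combining (11), (13), (14) and the second bound of Lemma 6,
$$\mathrm{Var}_\pi(h)\le\|h1_\Omega\|_\pi^2+\|u\|_\pi^2\le n^Ce^{(12\chi+1)\epsilon^2n}\mathcal E_P(h).$$
Since $\epsilon^2n=O(B^2/n)$ and $U$ is polynomial in $n$, the theorem follows. □

### A.9 PROOF FOR THEOREM 4

Say that two edges of $W$ conflict if a box around an endpoint of one meets a box around an endpoint of the other. Each edge conflicts with $O(k^2)$ others. Color the edges properly with $O(k^2)$ colors. Split each color into groups of $k$ edges and at most one smaller group. There are at most $|W|/k+O(k^2)\le2|W|/k$ groups.

Let $D_a(x)$ count the edges of group $a$ whose spins differ, and define
$$V=\frac\eta8\sum_a\big(D_a-\delta k/4\big)_+.$$
A flip affects at most three edges of $W$, so (9) holds. A site belongs to at most three groups, so the degree is at most $4+6k\le7\log_2n$. On $\partial A$,
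$$V\ge\frac\eta8\Big(\delta|W|-\frac{\delta k}4\cdot\frac{2|W|}k\Big)=\frac{\eta\delta|W|}{16}.$$

We claim that $\nu(V=0)\ge\frac12$. In the random-cluster representation, call a site *isolated* if no open path joins it to distance $2R$. On $G$, all other sites lie in one cluster and have the same spin. So $D_a$ is at most the number of isolated endpoints in group $a$.

Isolation is a decreasing event determined by the edges in the site's box. Under independent percolation, these events are independent within a group. Each has probability at most $p_0$, the probability that the cluster of the origin in $\mathbb Z^2$ is finite, and $p_0\to0$ as $\beta\to\infty$. By domination, a given group has more than $\delta k/4$ isolated endpoints with probability at most
$$4^kp_0^{\delta k/4}\le n^{-2}$$
for large $\beta$. A union bound over the groups and $G^c$ proves the claim.

It follows that $w=e^{-V}/\mathbb E_\nu e^{-V}\le2e^{-V}$. Hence $\pi(\partial A)\le2e^{-\eta\delta|W|/16}$, which is a barrier of height $c'n$. Moreover $w\le2$ everywhere, so Lemma 6 gives $P(x,y)\ge\pi(y)/(8K^2)$. □
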